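# Interior Peaks by Convexity: A Short Proof of the UI/IU Theorem for Activity Sequencing

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition:*** A designer sequences activities of fixed utility and duration for a customer who acclimates and forgets exponentially. The unique highest-utility activity, the peak, is forgotten more slowly than the others, which share one decay rate. ***Academic/practical relevance:*** Li, Dai, and Qi (2022) showed that this heterogeneity can make an interior peak optimal, that homogeneous decay cannot, and that optimal schedules are UI or IU shaped. We give a short, self-contained proof of these results. ***Methodology:*** We replace the time remaining, $s$, by $y=e^{-\alpha s}$, where $\alpha$ is the acclimation rate. On either side of the peak, the weight of a moment is strictly convex in $y$, and the two sides differ only by a linear term. ***Results:*** One exchange argument gives the shape results and their duration threshold, for arbitrary durations and with ties among nonpeak activities. A first-order expansion produces interior peaks. The exchange argument also covers several memorable activities when the remaining ones share a forgetting curve with a positive second derivative. ***Managerial implications:*** For given activities and sufficiently small acclimation and decay rates, an optimal schedule sorts the activities by a simple index.

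**Keywords:** service design • activity sequencing • memory decay • acclimation • convexity

> Life can only be understood backwards; but it must be lived forwards.
>
> Søren Kierkegaard, journal entry of 1843, as commonly paraphrased

## 1. Introduction

An audience hears a concert from the first song to the last but judges it in retrospect. Forgetting favors saving the best song for the end. Acclimation makes a strong song dull those that follow it. If the best song is also the hardest to forget, its right place may be in the middle.

Li et al. (2022) make this reasoning precise. Their main result has two parts. Their Proposition 1 says that an interior peak can be optimal under heterogeneous memory decay but not under homogeneous decay. Their Proposition 2 says that an optimal schedule has one of two shapes, UI or IU, and has the first whenever the package is no longer than an explicit threshold. We prove both parts in full, under the same numbers, without assuming any earlier sequencing result.

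The proof rests on one observation. An activity affects later activities only through the reference level it leaves behind, and this effect is linear in the variable $y=e^{-\alpha s}$. In the same variable, the weight of a moment under homogeneous decay is strictly convex. Making the peak more memorable therefore subtracts a linear function from a convex one.

This observation saves work in three places. First, convexity survives the subtraction, so one lemma handles the activities before the peak, those after it, and the homogeneous model. Second, convexity survives integration over an activity, so unequal durations need no separate argument. Third, only the sign of the linear term matters. We never evaluate the function $\Psi$ or use the position-dependent threshold $T_1$ of Li et al. (2022, equation (6)), and we need no cases on the relative sizes of the rates. For the existence of interior peaks, a sorting rule replaces their three-condition lemma.

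### 1.1. Literature

The acclimation and memory decay model is due to Das Gupta et al. (2016), who establish the U shape under homogeneous decay. The negative half of Proposition 1 is thus theirs. As we recall it, their proof exchanges activities and uses the concave–convex shape of the customer's response to a step in utility, whose inflection point is the threshold $2T_0$ below. Li et al. (2022) introduce the memorable peak and write the objective as a weighted sum of utilities. Our equation (2) is an integral form of that idea. Roels (2019, 2025) surveys the field.

Our tools are classical. Adjacent exchanges and the sorting rule behind Lemma 2 go back to Smith (1956). Changing variables to obtain ordinary convexity is familiar from the theory of Tchebycheff systems (Karlin and Studden 1966). Our contribution is to bring this change of variable, and the small-rate expansion, to the present problem.

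The only earlier proof of the heterogeneous results that we know of is in the online appendix of Li et al. (2022), which was not available to us. Our comparison therefore rests on the apparatus displayed in their published article.

## 2. Model

There are $n$ activities with utilities $u_1\le\dots\le u_{n-1}<u_n$ and durations $\tau_i>0$. Activity $n$ is the *peak*. A schedule $\pi$ runs the activities consecutively over a total time $T=\sum_i\tau_i$. Activity $i$ has the forgetting curve $e^{-\omega_i s}$, where $\omega_i=\omega$ for $i<n$ and $0<\omega_n\le\omega$. Decay is *homogeneous* if $\omega_n=\omega$ and *heterogeneous* otherwise. The acclimation rate is $\alpha>0$, and, as in Li et al. (2022), $\alpha\ne\omega$.¹

We label each moment by the time $s\in[0,T]$ that remains, so a smaller $s$ is later. If activity $i$ is under way at $s$, put $u(s)=u_i$ and $M(s)=e^{-\omega_i s}$.

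In forward time, the customer's reference level $b$ changes at rate $\alpha(u-b)$, and the customer experiences $u-b$. Subtracting a constant from both $u$ and $b$ changes nothing, so we measure utilities from the initial reference level. They may have either sign. The reference level and the remembered utility are then

$$
b(s)=\alpha\int_s^T e^{-\alpha(r-s)}u(r)\,dr,\qquad S(\pi)=\int_0^T\bigl(u(s)-b(s)\bigr)M(s)\,ds. \tag{1}
$$

This is objective (4) of Li et al. (2022). A schedule is *optimal* if it maximizes $S$. Exchanging the order of integration gives

$$
S(\pi)=\int_0^T u(s)w(s)\,ds,\qquad w(s)=M(s)-\alpha e^{-\alpha s}\int_0^s e^{\alpha r}M(r)\,dr. \tag{2}
$$

Now set $y=e^{-\alpha s}$, which increases as the service proceeds. Under homogeneous decay, evaluating the integral shows that $w(s)=g(y)$ throughout the package, where

$$
g(y)=\frac{\omega y^{\omega/\alpha}-\alpha y}{\omega-\alpha},\qquad
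g'(y)=\frac{\omega^2y^{\omega/\alpha-1}-\alpha^2}{\alpha(\omega-\alpha)},\qquad
g''(y)=\frac{\omega^2}{\alpha^2}\,y^{\omega/\alpha-2}>0. \tag{3}
$$

Thus $g$ is strictly convex. Its derivative vanishes at

$$
y^*=e^{-2\alpha T_0},\qquad\text{where } T_0=\frac{\ln\omega-\ln\alpha}{\omega-\alpha}.
$$

In general, let the peak occupy $[a,a+\tau_n]$, so that $a$ is the time left when it ends. Outside this interval, $M(s)=e^{-\omega s}$. Hence (2) gives

$$
w(s)=\begin{cases} g(y) & \text{after the peak } (s<a),\\ g(y)-Ky & \text{before the peak } (s>a+\tau_n),\end{cases} \tag{4}
$$

where

$$
K=\alpha\int_a^{a+\tau_n}e^{\alpha r}\bigl(e^{-\omega_n r}-e^{-\omega r}\bigr)\,dr\ \ge 0.
$$

We use only that $K$ is nonnegative and does not depend on $s$.²

## 3. Convex Weights and Optimality of Interior Peaks

We first name the shapes and relate them to the weights. All proofs are in the appendix.

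**Definition 1.** A sequence of activities is a *crescendo* if its utilities are nondecreasing in order of service, and a *diminuendo* if they are nonincreasing. It is *U shaped* if it is a diminuendo followed by a crescendo, either of which may be empty.³ A schedule has an *interior peak* if activity $n$ is neither first nor last.

A *segment* is a run of consecutive activities that share one forgetting curve. Reordering a segment leaves $M$, and hence $w$, unchanged.

**Lemma 1.** *Suppose that $w(s)=h(e^{-\alpha s})$ during a segment of an optimal schedule. Consider $h$ on the interval of values of $y$ that the segment covers.*

i. *If $h$ is strictly increasing, the segment is a crescendo.*

ii. *If $h$ is strictly decreasing, the segment is a diminuendo.*

iii. *If $h$ is strictly convex, the segment is U shaped.*

The intuition for part (iii) is that a local high point can trade places with either neighbor, and by convexity one of the two trades is profitable.

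To find interior peaks, we look at customers who acclimate and forget slowly.

**Lemma 2.** *Fix the activities and the rates, and define the index $c_i=(\alpha+\omega_i)u_i$. Multiply $\alpha$, $\omega$, and $\omega_n$ by $\varepsilon>0$. For all sufficiently small $\varepsilon$, every optimal schedule serves the activities in nondecreasing order of $c_i$.*

The index is the first-order cost of serving an activity early. The term $\omega_iu_i$ accounts for what is forgotten, and $\alpha u_i$ accounts for the rise in the reference level. A memorable peak can have the highest utility and yet a middling index.

**Proposition 1** (Li et al. 2022). *Under heterogeneous decay, for every $n\ge3$ and any durations, there are utilities and rates for which every optimal schedule has an interior peak. Under homogeneous decay, no optimal schedule has an interior peak.*

For example, take $(u_1,u_2,u_3)=(1,2,3)$ and $(\alpha,\omega,\omega_3)=\varepsilon\,(2,4,1)$. The indices are proportional to $(6,12,9)$, so $\{1,3,2\}$ is the unique optimal schedule for small $\varepsilon$.

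## 4. Implications for the Shape of Optimal Schedules

We now turn to the order of the nonpeak activities, with no smallness assumption on the rates.

**Definition 2.** A schedule is *UI shaped* if it is U shaped before the peak and a crescendo after it. It is *IU shaped* if it is a diminuendo before the peak and U shaped after it. Either side may be empty. A schedule is *strictly IU shaped* if it is IU but not UI shaped.

**Proposition 2** (Li et al. 2022). *Every optimal schedule is UI or IU shaped. If $T\le2T_0$, every optimal schedule is UI shaped. In particular, a strictly IU-shaped optimum requires $T>2T_0$.*

Both sides of the peak are U shaped because both functions in (4) are strictly convex. The moment $s=2T_0$ cannot lie on both sides, and this forces one side to be monotone. The proof gives slightly more than is stated: $T\le 2T_0+\tau_n$ already guarantees the UI shape.

## 5. Implications for Several Memorable Activities

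Li et al. (2022) suggest multiple peaks as a direction for further research. The same argument yields a shape result in that setting, even without exponential forgetting. This section is not needed for Propositions 1 and 2.

Let the utilities be arbitrary, and divide the activities into *ordinary* and *memorable* ones. The ordinary activities share a twice continuously differentiable forgetting curve $m$ with $m''>0$ on $[0,T]$. An example is the power law $m(s)=(1+s)^{-\beta}$ with $\beta>0$. Each memorable activity $i$ has a continuous curve $m_i\ge m$. The objective is (1), where $M(s)$ is the value at $s$ of the curve of the activity under way.

**Proposition 3.** *Under these assumptions, consider the maximal segments of ordinary activities in an optimal schedule. Each is U shaped. Moreover, there is an $s^*\in[0,T]$ such that those lying in $[s^*,T]$ are diminuendos and those lying in $[0,s^*]$ are crescendos. Hence at most one of them is not monotone.*

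The shapes UI and IU are thus the two-segment cases of the pattern I⋯IUI⋯I.

## 6. Conclusions

The shape results of Li et al. (2022) follow from the convexity of the weights in $e^{-\alpha s}$, which a memorable peak preserves. Interior peaks already appear at first order in the rates, where the problem reduces to sorting.

We have not revisited the specific sufficient conditions in their Lemma 1, their comparative statics in $\omega_n$, or their results on activity selection. Proposition 3 also leaves open where the memorable activities should be placed.

## Appendix. Proofs

**Proof of Lemma 1.** Within the segment, merge each maximal run of equal utilities into a *block*, so that adjacent blocks have different utilities. Fix a block $B$ of duration $\ell$. If $B$ is placed on an interval $[x,x+\ell]$ within the segment and $y=e^{-\alpha x}$, its total weight is

$$
F(y)=\int_x^{x+\ell}w(s)\,ds=\int_0^\ell h\bigl(ye^{-\alpha r}\bigr)\,dr .
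$$

The last expression shows that $F$ is strictly increasing, strictly decreasing, or strictly convex whenever $h$ is.

Suppose an adjacent block has a utility lower than that of $B$ by $\delta>0$. Exchange the two blocks, moving $B$ from its position $y$ to a position $y'$. Here $y'>y$ if the neighbor followed $B$, and $y'<y$ if it preceded $B$. Both before and after the exchange, $u$ on the union of the two blocks equals the neighbor's utility plus $\delta$ times the indicator of $B$. Because $w$ is unchanged, (2) shows that $S$ changes by $\delta\,(F(y')-F(y))$. Optimality therefore requires

$$
F(y')\le F(y). \tag{5}
$$

In case (i), (5) forbids a lower block immediately after $B$. In case (ii), it forbids a lower block immediately before $B$. Since $B$ was arbitrary, both parts follow.

In case (iii), lower blocks on both sides would give positions $y'<y<y''$ with $F(y)\ge\max\{F(y'),F(y'')\}$, contradicting strict convexity. So a rise from one block to the next is never followed by a fall, and the segment is U shaped. ∎

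**Proof of Lemma 2.** With the scaled rates, (2) gives $w(s)=1-\varepsilon(\omega_i+\alpha)s+O(\varepsilon^2)$ during activity $i$, uniformly over $s\in[0,T]$ and over schedules. Let $s_i$ be the time remaining at the midpoint of activity $i$. Then

$$
S(\pi)=\sum_i u_i\tau_i-\varepsilon\sum_i c_i\tau_is_i+O(\varepsilon^2).
$$

Suppose that $i$ immediately precedes $j$ and $c_i>c_j$. Exchanging them lowers $s_i$ by $\tau_j$ and raises $s_j$ by $\tau_i$. It therefore changes $S$ by $\varepsilon\tau_i\tau_j(c_i-c_j)+O(\varepsilon^2)$, which is positive for small $\varepsilon$. There are finitely many schedules, so one bound on $\varepsilon$ serves for all. ∎

**Proof of Proposition 1.** Fix rates with $\omega_n<\omega$. Because $n\ge3$, we can choose the utilities so that

$$
0<u_1<\frac{\alpha+\omega_n}{\alpha+\omega}\,u_n<u_{n-1}<u_n .
$$

Then $c_1<c_n<c_{n-1}$. After the rates are scaled as in Lemma 2, every optimal schedule serves the peak after activity $1$ and before activity $n-1$.

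Under homogeneous decay, the whole schedule is one segment, with $h=g$. By (3) and Lemma 1(iii), an optimal schedule is U shaped. Its unique highest utility is therefore first or last. ∎

**Proof of Proposition 2.** Take an optimal schedule whose peak occupies $[a,a+\tau_n]$. By (3), (4), and Lemma 1(iii), the segments before and after the peak are both U shaped.

If $a\le2T_0$, then $y>y^*$ after the peak. There $g$ is strictly increasing, so that segment is a crescendo by Lemma 1(i). The schedule is UI shaped.

If $a>2T_0$, then $y<y^*$ before the peak. There $g$ is strictly decreasing, and so is $g(y)-Ky$, because $K\ge0$. That segment is a diminuendo by Lemma 1(ii). The schedule is IU shaped.

Finally, $a\le T-\tau_n$, so the first case applies whenever $T\le2T_0+\tau_n$. ∎

**Proof of Proposition 3.** Equation (2) and the proof of Lemma 1 do not use the form of the forgetting curves. Let $w_0$ be the weight in (2) when $M=m$, and now define $g$ by $g(e^{-\alpha s})=w_0(s)$. Differentiating the formula for $w_0$ gives $w_0'+\alpha w_0=m'$. By the chain rule,

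$$
\alpha^2y^2g''(y)=w_0''(s)+\alpha w_0'(s)=m''(s)>0 .
$$

During ordinary activities,

$$
w(s)=g(y)-K(s)\,y,\qquad K(s)=\alpha\int_0^s e^{\alpha r}\bigl(M(r)-m(r)\bigr)\,dr .
$$

The function $K$ is nondecreasing on $[0,T]$ and constant on each ordinary segment. Each such segment thus has a strictly convex $h$ and is U shaped.

On such a segment, $h'(y)$ equals $d(s)=g'(e^{-\alpha s})-K(s)$. The function $d$ is strictly decreasing on all of $[0,T]$. Choose $s^*\in[0,T]$ with $d>0$ on $[0,s^*)$ and $d<0$ on $(s^*,T]$, and apply parts (i) and (ii) of Lemma 1. At most one segment contains $s^*$ in its interior. ∎

## Endnotes

¹ The proofs also hold for $\alpha=\omega$, with $g(y)=y(1+\ln y)$ and $T_0=1/\alpha$. The further assumption $\omega_n\ne\alpha$ of Li et al. (2022) is not needed.

² In the notation of Li et al. (2022), $K=\alpha\Psi(a+\tau_n)$. Their threshold $T_1$, when defined and positive, is the value of $s$ at which $g'(e^{-\alpha s})=K$.

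³ The verbal definition in Section 4.1 of Li et al. (2022) lists the two phases in the opposite order. We read this as a slip, because their introduction and conclusions use "U shape" for a valley with the peak at one end.
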